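# Limits of Local Monotonic Metamodels for Deterministic Computer Experiments

Claude

*Autonomous unpublished manuscript*

A monotonic metamodel can be built by making the output values monotone on a finite set of points and then predicting from nearby values only. Tan (2017) does this on a grid with multilinear interpolation. This article determines how far the second step can be improved, by changing the points or the predictor, for a fixed number $d\ge2$ of inputs. We allow every rule, linear or not, that uses only the outputs within distance $\rho$ of the prediction point (in the maximum norm) and turns all increasing data into an increasing function. Every design has a critical radius below which no such rule has a smaller worst-case error than a rule that ignores the data. For $n$ Sobol' points, and with high probability for $n$ independent uniform points or a random Latin hypercube, this radius has order $n^{-1/(2d-1)}$, far above the spacing $n^{-1/d}$. For the two random designs with $d=2$, it is asymptotic to $(2n)^{-1/3}$. For all three designs, and radii from a constant multiple of the critical radius up to $1/\log n$, the best uniform error for functions with two or more bounded derivatives has order $(n\rho^d)^{-1/(d-1)}$. We also optimize over designs. When $\rho$ has order $n^{-1/d}$, no design and no rule improves on the worst-case rate $n^{-2/d}$ of multilinear interpolation on a grid, however smooth the functions are.

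KEY WORDS: Latin hypercube sampling; Nearest neighbor prediction; Optimal recovery; Shape preserving interpolation; Sobol' sequence.

## 1. INTRODUCTION

Physical reasoning often shows that the output of a simulator increases with its inputs, and a metamodel should then increase too. It is also convenient for a metamodel to be local, so that each prediction uses only nearby runs. Local predictions are cheap and can be computed in parallel (Gramacy and Apley 2015). This article studies when the two properties are compatible.

The question comes from Tan (2017), who projects Gaussian process sample paths onto the increasing functions. His first implementation performs isotonic regression on a grid and then interpolates multilinearly from the corners of one cell. He stresses that the choice of grid and interpolator governs the discretization error. Grids are expensive in several dimensions (see also Kim and Mak 2026), and his second implementation uses Sobol' points, but with a global spline fit. Two improvements suggest themselves. One is to keep the grid and use a local interpolator of higher order. The other is to perform isotonic regression on Sobol' points and predict from a few neighbors. We show that neither works if monotonicity is to be guaranteed.

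With one input, local nonlinear interpolators of order higher than two exist (Huynh 1993). For bivariate grids, monotone spline schemes were given by Beatson and Ziegler (1985), Carlson and Fritsch (1985), and Aràndiga (2016). The methods for scattered data have a global step. Han and Schumaker (1997) first create gridded data. Beliakov (2005, 2026) takes maxima and minima over all runs. Duivesteijn and Feelders (2008) restrict a nearest neighbor vote to a range computed from all comparable training points.

The closest negative results concern linear operators or other notions of cost. Positive linear operators saturate at second order (Korovkin 1960), and no linear operator extends all monotone boundary data monotonically (Dahmen, DeVore, and Micchelli 1992). Goodman and LeVeque (1985) proved an order barrier for nonlinear total variation diminishing schemes in two dimensions, by reducing them to order preserving schemes in one dimension. Our Lemma 2 is in the spirit of that reduction. Saks and Seshadhri (2010) and Bhattacharyya et al. (2012) count the queries, at arbitrary locations, needed to correct nonmonotone data. We know of no earlier lower bound on the window of a nonlinear predictor whose data are already monotone.

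This article gives matching upper and lower bounds, which are collected in Table 1. They show that designs that fill space evenly are poor for local monotone prediction. On Sobol' points, a window must hold on the order of $n^{(d-1)/(2d-1)}$ runs before even constants can be recovered.

*Table 1. Best worst-case uniform error of a monotone rule of radius $\rho$, for increasing functions with derivatives up to order $r\ge2$ bounded by one. Here $d\ge2$ is fixed, $n$ is large, and statements about random designs hold with probability tending to one.*

| Design | Radius | Order of the error |
|---|---|---|
| Sobol', uniform, or random Latin hypercube | $\rho\le c\,n^{-1/(2d-1)}$ | $1$, as with no data |
| Sobol', uniform, or random Latin hypercube | $Cn^{-1/(2d-1)}\le\rho\le1/\log n$ | $(n\rho^d)^{-1/(d-1)}$ |
| Best design | $Cn^{-1/d}\le\rho<1/4$ | $(n\rho)^{-2/(d-1)}+n^{-r/d}$ |
| Sobol' or grid | unrestricted | $n^{-r/d}$ |

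Section 2 defines local rules and reviews the designs. Section 3 gives an exact formula for the best error and introduces the critical radius. Section 4 states the main results, Section 5 works out two examples, and Section 6 concludes. The longer proofs are in Appendices A–C.

## 2. REVIEW OF LOCAL RULES AND DESIGNS

Fix $d\ge2$ and let $Q=[0,1]^d$. We write $|x|$ for the maximum norm, $x\le x'$ for the coordinatewise order, $e_i$ for the $i$th unit vector, and $\mathbf 1=(1,\dots,1)$. We also put
$$\bar x=(x_1,\dots,x_{d-1}),\qquad \sigma(x)=x_1+\dots+x_{d-1}.$$
Boxes have sides parallel to the axes. Increasing means nondecreasing, and $\mathcal M$ is the set of increasing real functions on $Q$.

### 2.1 Local Rules

A design is a finite nonempty set $D\subset Q$. For $\rho>0$, the *window* at $x$ is
$$A(x)=\{p\in D:|p-x|\le\rho\}.$$
A *rule* $T$ assigns a function $TF:Q\to\mathbb R$ to each $F\in\mathcal M$. It has *radius* $\rho$ if $TF(x)=TG(x)$ whenever $F=G$ on $A(x)$. It is *monotone* if $TF\in\mathcal M$ for all $F\in\mathcal M$.

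A rule may depend in any way on $x$ and on the locations of all design points. It need not be linear, continuous, or interpolating. Every increasing data set on $D$ extends to a member of $\mathcal M$, and every such data set is a possible result of isotonic regression.

For an integer $r\ge1$, let $\mathcal F_r$ consist of the increasing $F\in C^r(Q)$ whose partial derivatives of orders $0,\dots,r$ are bounded by one in absolute value. Define
$$\mathcal E_r(D,\rho)=\inf_T\ \sup_{F\in\mathcal F_r}\|TF-F\|_\infty,$$
where $T$ ranges over the monotone rules of radius $\rho$. This error does not increase with $\rho$. The rule $TF\equiv0$, which ignores the data, has error $1$.

We write $\mathcal L$ for the increasing functions that are 1-Lipschitz in the $\ell_1$ norm. Equivalently,
$$F(x)-F(x')\le\|(x-x')_+\|_1\qquad\text{for all }x,x'\in Q. \tag{1}$$
Clearly $\mathcal F_r\subset\mathcal L$.

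### 2.2 Designs

Let $\kappa$ be a positive integer. A design of $n$ points is *$\kappa$-balanced* if

- every open box in $Q$ of volume at least $\kappa/n$ contains a design point, and
- every closed box in $Q$ of volume at most $1/n$ contains at most $\kappa$ design points.

Sobol' designs are balanced. There is an integer $t=t(d)$ such that, for $m\ge t$, every half-open dyadic box of volume $2^{t-m}$ contains exactly $2^t$ of the first $2^m$ Sobol' points (Niederreiter 1992, chap. 4). An open box of volume $v$ contains a dyadic box of volume at least $4^{-d}v$. A closed box of volume $v>0$ is covered, within $[0,1)^d$, by at most $2^d$ dyadic boxes of volume at most $2^dv$. Comparing $n$ with the neighboring powers of two shows that the first $n\ge2^t$ points are $\kappa$-balanced with $\kappa=2^{2d+t+1}$.

By a *random design* we mean either $n$ independent uniform points or a Latin hypercube sample (McKay, Beckman, and Conover 1979). In the latter, point $j$ has coordinates $(\pi_i(j)-U_{ij})/n$. The $\pi_i$ are uniform random permutations, the $U_{ij}$ are uniform on $(0,1)$, and all are independent. Both random designs satisfy
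$$E\prod_{p\in D}f(p)\le\Big(\int_Qf^2\Big)^{n/2} \tag{2}$$
for bounded measurable $f\ge0$.

For independent points, (2) is the Cauchy–Schwarz inequality. For Latin hypercubes, we use the permanent inequality of Carlen, Lieb, and Loss (2006). It states that, for a uniform permutation $\pi$ of $\{1,\dots,n\}$ and nonnegative functions $f_j$,
$$E\prod_jf_j(\pi(j))\le\prod_j\Big(\frac1n\sum_kf_j(k)^2\Big)^{1/2}.$$
Average over the $U_{ij}$ and use Jensen's inequality. For each $i$, the expected product of nonnegative functions of the $i$th coordinates of the $n$ points is then at most the product of their $L^2[0,1]$ norms. Applying this to one coordinate after another gives (2).

In (2), take $f=1$ outside a measurable set $S\subset Q$, and $f=0$ or $f=\lambda^{-1/2}$ on $S$. This gives
$$P(D\cap S=\emptyset)\le\exp\{-n\operatorname{vol}(S)/2\}, \tag{3}$$
$$P\{\#(D\cap S)\ge m\}\le(\mathrm e\lambda)^{m/2}\quad\text{if }n\operatorname{vol}(S)\le\lambda m\text{ and }0<\lambda\le1. \tag{4}$$

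The fill distance of $D$ is $h_D=\max_{x\in Q}\min_{p\in D}|x-p|$. For balanced designs, $h_D\le Cn^{-1/d}$. For random designs, (3) applied to the cells of a grid gives $h_D\le C(\log n/n)^{1/d}$ with probability tending to one.

## 3. THE CRITICAL RADIUS OF A DESIGN

A local rule cannot notice a change in the data outside its current window. We can therefore move the prediction point upward and replace the function repeatedly along the way, and the prediction can never go down.

A *path* is a finite sequence $x^0\le x^1\le\dots\le x^J$ in $Q$, with $J\ge0$. A *relay from $F$ to $G$* is a path together with functions $F=F_0,F_1,\dots,F_{J+1}=G$ in $\mathcal M$ such that
$$F_j=F_{j+1}\ \text{ on }A(x^j),\qquad j=0,\dots,J.$$
Suppose that $T$ has radius $\rho$ and that $TF_1,\dots,TF_J$ are increasing. Then $TF_0(x^0)=TF_1(x^0)\le TF_1(x^1)=TF_2(x^1)$, and so on. Hence
$$TF(x^0)\le TG(x^J). \tag{5}$$

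These inequalities are the only obstruction. The next lemma is an analog, for local monotone rules, of the radius of information in optimal recovery (Micchelli and Rivlin 1977).

**Lemma 1.** Let $\Delta$ be the supremum of $F(x^0)-G(x^J)$ over all relays from $F\in\mathcal F_r$ to $G\in\mathcal F_r$. Then $\mathcal E_r(D,\rho)=\Delta/2$.

*Proof.* The lower bound follows from (5).

For $G\in\mathcal M$ and $x\in Q$, consider the relays from some $F\in\mathcal F_r$ to $G$ whose paths end at $x$. Let $T_0G(x)$ be the supremum of $-1$ and the corresponding numbers $F(x^0)$. It lies in $[-1,1]$ and depends on $G$ only through its values on $A(x)$. If $x\le x'$, each of these relays can be extended by the point $x'$ and another copy of $G$. So $T_0G$ is increasing.

For $G\in\mathcal F_r$, the one-point relay from $G$ to itself gives $T_0G\ge G$, and the definition of $\Delta$ gives $T_0G\le G+\Delta$. Thus $T_0-\Delta/2$ has error at most $\Delta/2$. ∎

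A relay with two points already forces a monotone rule to respect the order of the data.

**Lemma 2.** Let $T$ be a monotone rule of radius $\rho$, and let $x\le x'$ with $x'_d-x_d>2\rho$. If $F,G\in\mathcal M$ and $F\le G$ on $A(x)$, then $TF(x)\le TG(x')$.

*Proof.* Let $F_1(z)=\min\{F(z),G(z)\}$ if $z_d\le x_d+\rho$, and $F_1(z)=G(z)$ otherwise. This function is increasing. It equals $F$ on $A(x)$ and $G$ on $A(x')$, so (5) applies. ∎

Longer relays are governed by the order structure of the design. A *shadow* of a path is a sequence $p^0\le\dots\le p^J$ with $p^j\in A(x^j)$. Repetitions are allowed. If the path of a relay has a shadow, then $F_0(p^0)=F_1(p^0)\le F_1(p^1)=F_2(p^1)$, and so on. Hence
$$F(p^0)\le G(p^J). \tag{6}$$

Define the *critical radius*
$$\rho_c(D)=\inf\{\rho>0:\text{every path has a shadow}\}.$$
It measures how closely increasing paths can be followed within $D$, in a sense similar to the Fréchet distance between curves (Alt and Godau 1995).

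**Theorem 1.** For every design $D$ and every $r\ge1$,
$$\mathcal E_r(D,\rho)=1\quad\text{if }\rho<\rho_c(D),\qquad\quad \mathcal E_r(D,\rho)\le d\,\rho_c(D)\quad\text{if }\rho>\rho_c(D).$$

*Proof.* Suppose that a path has no shadow. Put $R_0=A(x^0)$, and let $R_j$ consist of the points of $A(x^j)$ that lie above some point of $R_{j-1}$. Then $R_J=\emptyset$.

Given constants $\alpha>\beta$, let $F_0\equiv\alpha$. Let $F_{j+1}$ equal $\alpha$ at the points that lie above some point of $R_j$, and $\beta$ elsewhere. On $A(x^j)$, both $F_j$ and $F_{j+1}$ equal $\alpha$ exactly on $R_j$. This is therefore a relay from the constant $\alpha$ to the constant $\beta$, and every monotone rule of radius $\rho$ satisfies
$$T\alpha(x^0)\le T\beta(x^J). \tag{7}$$
Taking $\alpha=1$ and $\beta=-1$ proves the first assertion.

If every path has a shadow, then (1) and (6) give $\Delta\le2d\rho$, so $\mathcal E_r(D,\rho)\le d\rho$. The error does not increase with the radius, so this bound at radii decreasing to $\rho_c(D)$ proves the second assertion. ∎

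To obtain sharper upper bounds, call a path *short* if $|x^J-x^0|<\rho/2$, and *long* otherwise. Short paths cause only the usual approximation error.

**Lemma 3.** There are positive constants $h_0$ and $C$, depending on $d$ and $r$, with the following property. If $h_D\le h_0$ and $\rho\ge Ch_D$, then $F(x^0)-G(x^J)\le Ch_D^r$ for every relay from $F\in\mathcal F_r$ to $G\in\mathcal F_r$ with a short path.

*Proof.* The design points within $\rho/2$ of $x^0$ belong to every $A(x^j)$. So $g=F-G$ vanishes at these points.

We use local polynomial reproduction (Wendland 2005, theorem 3.14). If $h_D\le h_0$, there are weights $u_p$, supported on the design points within $C'h_D$ of $x^0$, such that $\sum|u_p|\le C'$ and $\sum u_pP(p)=P(x^0)$ for all polynomials $P$ of degree less than $r$. Here $h_0$ and $C'$ depend only on $d$ and $r$.

Take $C\ge2C'$, and let $P$ be the Taylor polynomial of $g$ at $x^0$. Then $g(x^0)=\sum u_p(P-g)(p)=O(h_D^r)$. Finally, $G(x^0)\le G(x^J)$. ∎

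When $\rho=3$, every path is short. Lemmas 1 and 3 then show that a global monotone rule attains error $O(h_D^r)$, the usual order without a shape constraint.

## 4. ACCURACY OF LOCAL MONOTONIC METAMODELS

### 4.1 Sobol', Uniform, and Latin Hypercube Designs

The following rough count explains the exponents. Consider a path of unit length parallel to the last axis. Its shadow must move to a new design point about $1/\rho$ times. In an evenly spread design, each move raises the other coordinates by about $\eta$, where $n\rho\eta^{d-1}=1$. A shadow can never come back down, so its total drift is about
$$\varepsilon=\frac\eta\rho=(n\rho^d)^{-1/(d-1)}. \tag{8}$$
The shadow leaves the windows once $\varepsilon$ is much larger than $\rho$, that is, once $n\rho^{2d-1}$ is small. Theorem 2, proved in Appendix A, makes this precise.

**Theorem 2.** Let $D$ be a $\kappa$-balanced design or a random design of $n$ points. Put $\rho_{\max}=1/(6\kappa)$ in the first case and $\rho_{\max}=1/\log n$ in the second. Let $\rho=\rho_n$ be nonrandom, and define $\varepsilon$ by (8). There are positive constants $c$ and $C$, depending only on $d$ and $\kappa$, such that the following assertions hold for all large $n$ in the first case, and with probability tending to one in the second.

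(a) The critical radius satisfies
$$c\,n^{-1/(2d-1)}\le\rho_c(D)\le C\,n^{-1/(2d-1)}.$$
Moreover, every monotone rule of radius at most $c\,n^{-1/(2d-1)}$ satisfies
$$TF(x)\le TG\big(x+\tfrac34e_d\big)\qquad\text{for all }F,G\in\mathcal M\text{ and all }x\in Q\text{ with }x_d\le\tfrac14. \tag{9}$$

(b) If $Cn^{-1/(2d-1)}\le\rho\le\rho_{\max}$, then $c\varepsilon\le\mathcal E_r(D,\rho)\le C\varepsilon$ for every $r\ge2$.

(c) Let $n^{-1/d}\le\rho\le\rho_{\max}$. Let $T$ have radius $\rho$, and assume only that $TF$ is increasing for $F\in\mathcal L$. Then $\int_Q|TF-F|\ge c\varepsilon$ for some affine function $F$ that belongs to every $\mathcal F_r$.

**Remark 1.** The functions $F$ and $G$ in (9) are unrelated. However large the observed outputs are, the prediction at $x$ cannot exceed the prediction at $x+\frac34e_d$ from any other increasing data. The failure is thus not confined to functions with flat directions.

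**Remark 2.** Part (c) concerns mean absolute error, and it allows the rule to know a Lipschitz bound for the data. Even with that knowledge, windows of radius $O(n^{-1/d})$ do not give a consistent rule.

For two inputs, the threshold has an exact constant. The proof is in Appendix B.

**Theorem 3.** Let $d=2$, and let $D$ consist of $n$ independent uniform points or be a Latin hypercube sample of size $n$. Then $n\rho_c(D)^3\to1/2$ in probability.

By Theorem 1, the best error drops from $1$ to $O(n^{-1/3})$ as $\rho$ passes $(1+o_P(1))(2n)^{-1/3}$. An interior window then holds about $(16n)^{1/3}$ runs.

### 4.2 Optimal Designs

Designs with aligned points let a shadow follow an axis without drifting. Theorem 4, proved in Appendix C, shows how much can be gained by choosing the design freely.

**Theorem 4.** Let $r\ge2$. There are positive constants $c$ and $C$, depending only on $d$ and $r$, such that for $Cn^{-1/d}\le\rho<1/4$,
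$$c\big\{(n\rho)^{-2/(d-1)}+n^{-r/d}\big\}\le\inf_{\#D\le n}\mathcal E_r(D,\rho)\le C\big\{(n\rho)^{-2/(d-1)}+n^{-r/d}\big\}.$$
The upper bound is attained by a union of $d+1$ rectangular grids.

For $\rho=O(n^{-1/d})$, the error is therefore at least of order $n^{-2/d}$ for every $r$. Among methods whose windows have this size, the grid and interpolator of Tan (2017) have the optimal order.

**Remark 3.** The rules behind our upper bounds can be made smooth. Let $W$ have a $C^\infty$ density supported in the interior of $Q$, and replace $TF(x)$ by $E\,TF((1-\tau)x+\tau W)$. The result is increasing and $C^\infty$. The radius grows by at most $\tau$ and the error by at most $d\tau$, where $\tau>0$ is arbitrarily small.

## 5. EXAMPLES

### 5.1 Example 1: Interpolation on a Grid

Let $D=\{0,h,\dots,1\}^d$. Multilinear interpolation is a monotone rule of radius $h$. If $|\partial_i^2F|\le1$ for all $i$, then the univariate error bound, applied to one input at a time, shows that its error is at most $dh^2/8$.

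Now let $T$ be any monotone rule of radius $\rho<1/2$. Put
$$q(x)=\tfrac12\sum_{i<d}x_i(x_i-h),\qquad F=\sigma-q,\qquad G=\sigma+q.$$
Both functions are increasing quadratics whose second derivatives are bounded by one. On the grid, $q\ge0$, so $F\le G$ there. Let $u=(h/2,\dots,h/2)\in\mathbb R^{d-1}$. Lemma 2 gives $TF(u,0)\le TG(u,1)$, whereas $F(u,0)-G(u,1)=(d-1)h^2/4$. Hence
$$\max\{\|TF-F\|_\infty,\ \|TG-G\|_\infty\}\ge(d-1)h^2/8.$$
Even with windows this large, a monotone rule can improve the bound $dh^2/8$ by a factor of at most $d/(d-1)$.

### 5.2 Example 2: Prediction From Sobol' Points

Let $D$ be $\kappa$-balanced. A window of radius $\rho\le1$ contains at least $\lfloor n\rho^d/\kappa\rfloor$ points. For $k\le n/\kappa$, a rule that uses only the $k$ Euclidean nearest neighbors therefore has radius $\sqrt d\,(\kappa k/n)^{1/d}$. Theorem 2 has two consequences for such a rule, when $n$ is large and $c'=c'(d,\kappa)$ is small.

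- If the rule is monotone and $k\le c'n^{(d-1)/(2d-1)}$, then it satisfies (9).
- If it preserves monotonicity only on $\mathcal L$ and $k\le c'n$, then its mean absolute error is at least $c'k^{-1/(d-1)}$ for some affine function in $\mathcal F_r$.

Exact interpolation requires still larger windows. We claim that if $n\ge2^{d+1}\kappa$ and $\rho<1/(16\kappa^2)$, then no monotone rule of radius $\rho$ interpolates all increasing data.

To prove this, choose a design point $p\in(0,1/2)^d$ and put $\gamma=(4\kappa/n)^{1/(d-1)}\le1/2$. The box $p+(0,\gamma)^{d-1}\times(1/4,1/2)$ contains a design point $p'$. The box $[p,p']$ has volume at most $2\kappa/n$, so it contains at most $2\kappa^2$ design points. Two consecutive last coordinates of these points differ by at least $1/(8\kappa^2)$. Hence some $x\in[p,p']$ has $A(x)\cap[p,p']=\emptyset$.

Let $F$ be the indicator of $\{z:z\ge p\}$, and let $G$ be the indicator of $\{z:z\ge p\}\setminus[p,p']$. Both are increasing, and they agree on $A(x)$. An interpolating monotone rule would give the contradiction
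$$1=TF(p)\le TF(x)=TG(x)\le TG(p')=0.$$

## 6. CONCLUSIONS

This article quantifies the conflict between monotonicity and locality when there are at least two inputs. With windows of the order of the design spacing, multilinear interpolation on a grid has the best possible worst-case rate. On Sobol', uniform, and random Latin hypercube designs, windows of that size cannot even recover constants, and the smallest useful radius has order $n^{-1/(2d-1)}$. This explains why monotone methods for such designs have a global step.

The results have several limits. The constants depend on $d$. The upper bounds establish that rules exist, but do not supply efficient algorithms. The lower bounds do not cover methods that use summaries of all the outputs, such as globally estimated hyperparameters or the spline projection of Tan (2017). Maximin and other optimized Latin hypercubes fall under Theorem 2 only if they are balanced. We have not determined the constant of the critical radius for $d\ge3$.

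## APPENDIX A: PROOF OF THEOREM 2

All assertions in this appendix hold for large $n$, and with probability tending to one for random designs. Constants depend only on $d$ and $\kappa$.

For $x\in Q$ with $x_d\le1/2$, the *axial path from $x$* is
$$x^j=x+3j\rho\,e_d,\qquad j=0,\dots,J,\qquad J=\lfloor1/(6\rho)\rfloor.$$
Its windows are pairwise disjoint.

**Lemma A.1.** There is $c_1\in(0,1]$ such that the following holds if $n^{-1/d}\le\rho\le\rho_{\max}$. For every axial path and every choice of $p^j\in A(x^j)$, increasing or not,
$$V:=\sum_{j=1}^J\|\bar p^j-\bar p^{j-1}\|_1\ge c_1\varepsilon.$$

*Proof.* First let $D$ be balanced. Consider $\kappa$ consecutive steps, and let $V'$ be their contribution to $V$. The $\kappa+1$ points involved are distinct. Their bounding box has last side at most $5\kappa\rho$ and other sides at most $V'$. Hence $5\kappa\rho(V')^{d-1}>1/n$. There are $\lfloor J/\kappa\rfloor\ge1/(12\kappa\rho)$ disjoint groups of steps. Summing over them proves the bound.

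Now let $D$ be random, so that $J\ge1/(12\rho)\ge(\log n)/12$. Put $\eta=\{\lambda/(3n\rho)\}^{1/(d-1)}$, where $\lambda$ is a small constant. Suppose that $V<J\eta$ for some axial path and some choice of points.

Let $t$ be the largest multiple of $\rho$ not exceeding $x_d$, and let $k^j=\lfloor\bar p^j/\eta\rfloor\in\mathbb Z^{d-1}$. Then $p^j$ lies in the box
$$\big(\eta k^j+[0,\eta)^{d-1}\big)\times\big[t+(3j-1)\rho,\ t+(3j+2)\rho\big),$$
which has volume $\lambda/n$. Also,
$$\sum_j\|k^j-k^{j-1}\|_1\le J+(d-1)J=dJ.$$

There are at most $n^2$ possible pairs $(t,k^0)$. The number of possible sequences of increments is at most
$$2^{dJ}\sum_{v\in\mathbb Z^{(d-1)J}}2^{-\|v\|_1}=2^{dJ}3^{(d-1)J}\le6^{dJ}.$$
For each choice, the union of the $J+1$ boxes would have to contain $J+1$ design points. By (4), the total probability is at most $n^26^{dJ}(\mathrm e\lambda)^{(J+1)/2}$. Since $n^2\le\exp(24J)$, this tends to zero when $\lambda$ is small enough. Finally, $J\eta\ge(\lambda/3)^{1/(d-1)}\varepsilon/12$. ∎

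**Lemma A.2.** There is $C_1$ such that, if $C_1n^{-1/(2d-1)}\le\rho\le\rho_{\max}$, then every long path has a shadow with
$$p^0\ge x^0-C_1\varepsilon\mathbf 1,\qquad p^J\le x^J+C_1\varepsilon\mathbf 1.$$

*Proof.* For a large constant $\Lambda$, put
$$H=\rho/4,\qquad M=\lceil8d/\rho\rceil,\qquad\eta=\{\Lambda/(n\rho)\}^{1/(d-1)},\qquad s=M\eta.$$
Then $s\le9d\Lambda^{1/(d-1)}\varepsilon$. Since $\varepsilon/\rho=(n\rho^{2d-1})^{-1/(d-1)}$, we have $s\le\rho/2$ if $C_1$ is large in terms of $\Lambda$.

A *staircase* is a sequence $z^0,\dots,z^K$ in $Q$ with $K\ge1$, $nz^0\in\mathbb Z^d$, and all increments in $\{He_1,\dots,He_d\}$. Necessarily $K\le d/H\le M/2$. We first show that every staircase admits design points $y^1\le\dots\le y^K$ with
$$z^{k-1}-s\mathbf 1\le y^k\le z^k+s\mathbf 1. \tag{A.1}$$

For $1\le k\le K$ and $1\le m\le M$, let $B_{k,m}$ be the open box with lower and upper corners
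$$(1-s)z^{k-1}+(m-1)\eta\mathbf 1\qquad\text{and}\qquad(1-s)z^k+m\eta\mathbf 1.$$
It lies in $Q$ and has volume at least $(1-s)H\eta^{d-1}\ge\Lambda/(8n)$.

Perform trials $m=1,\dots,M$. At trial $m$, if there have been $k-1$ successes, examine $B_{k,m}$. The trial succeeds if this box contains a design point, which we call $y^k$. Stop after $K$ successes.

If $k<k'$ and $m<m'$, then $B_{k,m}$ lies below $B_{k',m'}$. So the points found are increasing, and they satisfy (A.1). Boxes with the same $k$ and different $m$ are disjoint in any coordinate that step $k$ leaves unchanged. Thus all the examined boxes are pairwise disjoint.

For a balanced design, every trial succeeds once $\Lambda\ge8\kappa$.

For a random design, the search can fail only if at least $M/2$ examined boxes are empty. The staircase and the pattern of successes determine these boxes. By (3), a given failing pattern has probability at most $\exp(-\Lambda M/32)$. There are at most $2^M$ patterns and at most $(n+1)^d(d+1)^M$ staircases. Since $M\ge8d\log n$, we have $(n+1)^d\le\exp(M)$. The probability that the search fails for some staircase is therefore at most
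$$\{2\mathrm e(d+1)\exp(-\Lambda/32)\}^M,$$
which tends to zero when $\Lambda$ is large enough. This establishes (A.1) for all staircases.

Now take a long path. Put $z^0=\lfloor nx^0\rfloor/n$, and round each $x^j$ down to the lattice $z^0+H\mathbb Z^d$. The rounded points are increasing, and the last one differs from $z^0$. They therefore lie on a staircase from $z^0$ to the rounding $z^K$ of $x^J$.

If $x^j$ rounds to $z^k$, set $p^j=y^{\max(k,1)}$. These points are increasing, and (A.1) gives $|p^j-x^j|\le2H+s\le\rho$. Also,
$$p^0\ge x^0-(s+1/n)\mathbf 1,\qquad p^J\le x^J+s\mathbf 1.$$
Since $1/n\le\varepsilon$, the lemma follows. ∎

*Proof of part (a).* Take $\rho=cn^{-1/(2d-1)}$. A shadow of an axial path would have $V=\|\bar p^J-\bar p^0\|_1\le2d\rho$. For small $c$ we have $c_1\varepsilon>2d\rho$, so Lemma A.1 shows that no axial path has a shadow. This proves the lower bound on $\rho_c(D)$.

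To prove (9), choose constants $\alpha>\beta$ with $\alpha\ge F$ and $\beta\le G$ on $Q$. For large $n$, $2\rho<1/8$, and
$$TF(x)\le T\alpha\big(x+\tfrac18e_d\big)\le T\beta\big(x+\tfrac58e_d\big)\le TG\big(x+\tfrac34e_d\big).$$
The outer inequalities come from Lemma 2. The middle one comes from (7), applied to the axial path from $x+\frac18e_d$, because $3J\rho\le1/2$ and $T\beta$ is increasing.

Next take $\rho=C_1n^{-1/(2d-1)}$. Long paths have shadows by Lemma A.2. Since $h_D\le\rho/2$, a short path has a constant shadow, namely a design point nearest to $x^0$. This proves the upper bound on $\rho_c(D)$.

*Proof of part (c).* Put $\delta=c_1\varepsilon/d$, $F=\sigma/d$, and $G=F-\delta$. Since $\varepsilon\le1$, both functions belong to every $\mathcal F_r$. Fix an axial path. Starting from $F_0=F$, define, for $0\le j<J$,
$$F_{j+1}(z)=\max\Big\{G(z),\ \max_{p\in A(x^j)}\big[F_j(p)-\|(p-z)_+\|_1\big]\Big\}.$$
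The inner maximum is the lower monotone Lipschitz envelope used by Beliakov (2005). It is omitted when the window is empty. By (1) and induction, $F_{j+1}\in\mathcal L$, $G\le F_{j+1}\le F_j$, and $F_{j+1}=F_j$ on $A(x^j)$.

We claim that $F_J=G$ on $A(x^J)$. Otherwise, there is $p^J\in A(x^J)$ with $F_J(p^J)>G(p^J)$. Whenever $j\ge1$ and $F_j(p^j)>G(p^j)$, some $p^{j-1}\in A(x^{j-1})$ satisfies
$$F_j(p^j)=F_{j-1}(p^{j-1})-\|(p^{j-1}-p^j)_+\|_1.$$
Applying (1) to $G$ then gives $F_{j-1}(p^{j-1})>G(p^{j-1})$. We can therefore continue down to $p^0$.

Split $V=V_++V_-$ into the total upward and downward movements of the first $d-1$ coordinates of this sequence. The last coordinate only increases. Hence
$$F(p^0)-V_-=F_J(p^J)>F(p^J)-\delta,$$
and, since $d\ge2$,
$$\delta>\frac{V_+-V_-}{d}+V_-\ge\frac Vd.$$
This contradicts Lemma A.1 and proves the claim.

Setting $F_{J+1}=G$ gives a relay within $\mathcal L$. By (5), $TF(x)\le TG(x^J)$. Since $F(x)=G(x^J)+\delta$,
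$$|TF-F|(x)+|TG-G|(x+3J\rho\,e_d)\ge\delta\qquad\text{whenever }x_d\le1/2.$$
Increasing functions are Lebesgue measurable. Integrating over $x$ shows that $F$ or $G$ has mean absolute error at least $\delta/4$.

*Proof of part (b).* The lower bound follows from part (c). For the upper bound, it suffices to take $r=2$ and bound $\Delta$ in Lemma 1.

For a long path, Lemma A.2 with (1) and (6) gives $F(x^0)-G(x^J)\le2dC_1\varepsilon$. For a short path, Lemma 3 applies because $h_D=o(\rho)$, and it gives the bound $O(h_D^2)$. Now $2/d\ge1/(d-1)$ and $\varepsilon\ge\rho^{-1}n^{-1/(d-1)}$. In the random case, also $(\log n)^{2/d}\le\rho^{-1}$. Thus $h_D^2=O(\varepsilon)$ in both cases. ∎

## APPENDIX B: PROOF OF THEOREM 3

It suffices to treat the points in $Q$ of a planar Poisson process of intensity $n$. Indeed, adding points cannot increase $\rho_c$. For each $\delta\in(0,1)$, a uniform sample can be coupled to lie between Poisson samples of intensities $(1\pm\delta)n$ with probability tending to one.

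To pass to Latin hypercubes, take the permutations $\pi_i$ to be the coordinate ranks of a uniform sample. The two designs then have the same partial order. Their corresponding points differ uniformly by $O_P(n^{-1/2})$, which is the rate of uniform convergence of the empirical distribution function. Their critical radii differ by at most this amount, which is $o_P(n^{-1/3})$.

Both bounds use the following *front with reach $g$*. Start at a fixed point and sweep a horizontal line upward, keeping track of a horizontal position. When the line meets a Poisson point that lies to the right of this position by at most $g$, move the position to that point.

The Poisson process is translation invariant and independent on disjoint horizontal strips. So the distance $R(v)$ advanced over height $v$ is a compound Poisson process, with jump rate $ng$ and jumps uniform on $(0,g)$. In particular,
$$ER(v)=nvg^2/2,\qquad\operatorname{var}R(v)=nvg^3/3.$$
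For each $\xi\in(0,1)$, Chernoff's bound gives a constant $c_\xi>0$ such that
$$P\{R(v)\le\xi\,ER(v)\}\le\exp(-c_\xi ngv). \tag{B.1}$$
Throughout, let $\rho=(\theta/n)^{1/3}$ with $\theta>0$ fixed.

*Lower bound.* Let $\theta<1/2$. Take a path along the bottom edge of $Q$, from $(0,0)$ to $(1,0)$, with steps at most $1/n$. Put $g=2\rho+1/n$.

A shadow has heights at most $\rho$ and horizontal gaps at most $g$. It also has $p^0_1\le\rho$ and $p^J_1\ge1-\rho$. Almost surely, distinct Poisson points have distinct heights. For the front started at the origin, induction on $j$ then gives $p^j_1\le R(p^j_2)$, because each new shadow point is either behind the front or within its reach.

Thus a shadow forces $R(\rho)\ge1-\rho$. But $ER(\rho)\to2\theta<1$ and $\operatorname{var}R(\rho)\to0$. Hence $\rho_c\ge\rho$ with probability tending to one.

*Upper bound.* Let $\theta>1/2$. Put $L=\lceil n^{2/5}\rceil$ and $w=1/(8L)$, so that $w=o(\rho)$. Round a given path down to $L^{-1}\mathbb Z^2$, and extend it to an increasing lattice path from $(0,0)$ to $(1,1)$. It suffices to shadow every such lattice path with radius $\rho+O(w)$.

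A lattice path consists of maximal straight segments, alternately horizontal and vertical. Each has a length $\ell\in[8w,1]$. Define
$$\Phi(x)=w\mathbf 1+(1-2w)\big((1-\rho)x_1+\rho x_2,\ \ \rho x_1+(1-\rho)x_2\big).$$
Then $\Phi(Q)\subset[w,1-w]^2$ and $|\Phi(x)-x|\le\rho+w$.

To a horizontal segment from $z$ to $z'$, assign the box $[a,b]$ with
$$a=\Phi(z)+(w,-w),\qquad b=\Phi(z')+(-w,w).$$
For a vertical segment, exchange the two offsets. All these boxes lie in $Q$. Along a lattice path, the upper corner of each box is the lower corner of the next. So increasing sequences chosen in the separate boxes concatenate to an increasing sequence.

By symmetry, consider a horizontal segment. For large $n$,
$$w\le b_1-a_1\le\ell,\qquad b_2-a_2\ge\rho\ell+w.$$
Choose a Poisson point in each of the squares $[a,a+\frac w4\mathbf 1]$ and $[b-\frac w4\mathbf 1,b]$. Start a front with reach $2\rho$ at $a+\frac w4\mathbf 1$, and run it for height $v=\rho\ell+w/2$. It stays at or below height $b_2-w/4$, and $ER(v)\ge2\theta\ell$.

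Apply (B.1) with $\xi=1/(2\theta)$. The probability that one of the two squares is empty, or that $R(v)<\ell$, is at most
$$2\exp(-nw^2/16)+\exp(-c_\xi n\rho w).$$
There are at most $2(L+1)^3$ possible segments, while $nw^2$ and $n\rho w$ grow as positive powers of $n$. With probability tending to one, none of these failures occurs for any segment.

On this event, keep the points visited by the front whose first coordinate is at most $b_1-w/4$, and add the two points from the squares. This gives an increasing sequence in $[a,b]$ with three properties.

- Its horizontal gaps are at most $2\rho+w/2$.
- Its first and last points are within $\rho+O(w)$ of $z$ and $z'$, respectively.
- Its heights are within $\rho+O(w)$ of the height of the segment.

Assign to each lattice point of the segment the member of the sequence with the nearest first coordinate, breaking ties to the left. This assignment is increasing and moves points by at most $\rho+O(w)$. A corner shared by two segments is treated as part of the earlier one.

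Concatenating over the segments gives a shadow. Hence $\rho_c\le\rho+O(w)=(1+o(1))\rho$ with probability tending to one. ∎

## APPENDIX C: PROOF OF THEOREM 4

*Lower bound.* Let $\#D\le n$. The slabs $\{x:|x_d-t|\le\rho\}$, for $t\in\{0,3\rho,6\rho,\dots\}\cap[0,1/2]$, are disjoint. There are at least $1/(6\rho)$ of them, so one contains $m\le6n\rho$ design points. Fix its value of $t$.

Divide $[0,1]^{d-1}$ into $k^{d-1}$ equal cubes, where $k=\lfloor m^{1/(d-1)}\rfloor+1$. One of the cubes has in its interior no projection $\bar p$ of a design point of the slab. Let $u$ be its center, let $\delta=1/(2k)$, and put
$$F=\frac{\sigma}{2d},\qquad G(x)=F(x)+\frac{\|\bar x-u\|_2^2-\delta^2}{4d}.$$
Both functions belong to $\mathcal F_r$, and $F\le G$ on $A(u,t)$.

Since $1-t>2\rho$, Lemma 2 gives $TF(u,t)\le TG(u,1)$ for every monotone rule of radius $\rho$. On the other hand, $F(u,t)-G(u,1)=\delta^2/(4d)$. As $n\rho\ge1$, it follows that
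$$\mathcal E_r(D,\rho)\ge\frac{\delta^2}{8d}\ge c\,(n\rho)^{-2/(d-1)}.$$

The other term follows from the standard bump argument and holds at every radius. Some open cube in $Q$, with side $\ell$ of order $n^{-1/d}$, contains no design point. Add to $(x_1+\dots+x_d)/(2d)$ a fixed smooth bump, rescaled to this cube and to height $c\ell^r$. For small $c$, the original and the perturbed function both belong to $\mathcal F_r$. They give the same data, so $\mathcal E_r(D,\rho)\ge c\ell^r/2$.

*Upper bound.* Put
$$\frac1H=\Big\lceil\frac4\rho\Big\rceil,\qquad\frac1\delta=\Big\lfloor\frac12\Big(\frac{n\rho}{18d}\Big)^{1/(d-1)}\Big\rfloor.$$
If $n\rho^d$ is large enough, then $\delta\le\rho$ and $\delta$ has order $(n\rho)^{-1/(d-1)}$.

For $i=1,\dots,d$, let $D_i$ be the grid in $Q$ with spacing $H$ in coordinate $i$ and spacing $\delta$ in the others. It has at most $(9/\rho)(2/\delta)^{d-1}\le n/(2d)$ points. Let $D_0$ be a cubic grid with at most $n/2$ points and spacing of order $n^{-1/d}$. Take $D=D_0\cup\dots\cup D_d$.

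Consider a relay from $F\in\mathcal F_r$ to $G\in\mathcal F_r$. If its path is short, Lemma 3 gives $F(x^0)-G(x^J)=O(n^{-r/d})$.

If its path is long, choose $i$ with $x^J_i-x^0_i\ge\rho/2\ge2H$. Let $U$ be uniform on $[0,1)$, and define
$$p^j_i=H\max\big\{\lceil x^0_i/H\rceil,\ \lfloor x^j_i/H\rfloor\big\},\qquad p^j_l=\delta\lfloor x^j_l/\delta+U\rfloor\quad(l\ne i).$$
For every value of $U$, this is a shadow contained in $D_i$. It has $p^0_i\ge x^0_i$ and $p^J_i\le x^J_i$.

Replace the $i$th coordinates of $p^0$ and $p^J$ by $x^0_i$ and $x^J_i$, and call the resulting points $y^0$ and $y^J$. Monotonicity and (6) give
$$F(y^0)\le F(p^0)\le G(p^J)\le G(y^J).$$
For $j=0$ and $j=J$, we have $Ey^j=x^j$ and $|y^j-x^j|\le\delta$. Taking expectations and applying Taylor's formula gives $F(x^0)-G(x^J)\le d^2\delta^2$. Lemma 1 completes the proof. ∎
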